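# Exact Monte Carlo inference for semiparametric Bayesian regression by a weighted Bayesian bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with an unknown monotone transformation of the response, the joint posterior of the transformation and the regression function is usually reached by Markov chains or by approximations. This paper shows that it can be sampled exactly and cheaply when the errors and the prior on the regression function are Gaussian. The target is the rank-based posterior, which is also a likelihood-corrected form of the Bayesian bootstrap posterior of Kowal and Wu (2023). The sampler draws the increments of the transformation as independent exponential variables, with rates given by one convex program, and then accepts or rejects. For every dataset of size $n$ and every Gaussian prior, of finite or infinite dimension, the expected number of proposals is at most $C_B\sqrt{\log n}$, where $B$ is the range of the fitted regression function. The order $\sqrt{\log n}$ is attained. The constant grows exponentially in $B^2$, which this sampler cannot avoid. The range $B$ is shown to stay bounded for misspecified linear models, for linear models of growing dimension, and for Gaussian processes. A separate entropy inequality gives polylogarithmic bounds for data drawn from the Bayesian model, with arbitrarily many covariates.

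## 1 Introduction

Many regression models that fit a raw response poorly become reasonable after a monotone transformation. If the transformation is learned from the data, its uncertainty should enter every later inference. Consider the transformed regression model for pairs $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$:

$$g(y_i)=z_i, \tag{1}$$

$$z_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1). \tag{2}$$

Here $g$ is an unknown increasing bijection from a continuous response space onto $\mathbb R$, and $f$ has a Gaussian prior with covariance kernel $\mathcal K$. Two cases are of particular interest.

**Example 1.** In linear regression, $f(x)=x^\top\theta$ with $\theta\sim N_p(0,\Sigma_\theta)$. The dimension $p$ may exceed $n$, and $\Sigma_\theta$ may depend on the design, as for Zellner's prior.

**Example 2.** In Gaussian process regression, $\mathcal K$ has infinite rank, so both $f$ and $g$ are nonparametric.

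Kowal and Wu (2023) argued that inference for such models should use independent draws instead of Markov chain Monte Carlo (MCMC). They express $g$ through the marginal distribution functions of $z$ and $y$, and sample the latter by the Bayesian bootstrap (Rubin, 1981). Their algorithm is fast, and they prove it consistent. It rests on two approximations, which they single out as its main concerns: a correction factor is dropped from the likelihood, and a preliminary approximation to the posterior of the regression parameters is required. Importance weights are offered for the first, but with no bound on their variability. This leaves open whether approximation is the price of avoiding MCMC.

An older approach conditions on the ranks of the responses (Pettitt, 1982). In regular linear models this loses no asymptotic information about $\theta$ (Bickel and Ritov, 1997). The difficulty is that the rank likelihood is an $n$-dimensional Gaussian integral. Pettitt approximated it near $\theta=0$, and Doksum (1987) used simulation. Bayesian implementations rely on Gibbs sampling (Hoff, 2007; Hoff and Basu, 2026) or Hamiltonian Monte Carlo (Kalaitzis and Silva, 2013).

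The rank-based posterior is a truncated normal law, so general samplers also apply. In one dimension, Robert (1995) used rejection from an optimally chosen exponential law. In several dimensions, Botev (2017) chose a sequential proposal by minimizing the envelope constant, and proved its efficiency in a tail limit with the dimension fixed. The proposal below borrows both ideas. Ridgway (2016) estimated Gaussian ranking probabilities by particle methods, and Chan (2026) gave an exact rejection sampler for scalar state space models. I know of no earlier bound that makes exact sampling of the present posterior feasible as $n$ grows.

This paper gives such a bound. The sampler is a Bayesian bootstrap with unequal weights, followed by one accept–reject step (Section 2). Although the target has at least $n$ dimensions, only $O(\sqrt{\log n})$ proposals are needed whenever the fitted regression function has bounded range (Section 3). This holds for every ranking, design and Gaussian prior, whether or not the model is correct. In a linear model with $p\le n$, an exact draw then costs $O(np\sqrt{\log n})$ operations after a one-time optimization. Section 4 discusses limitations, and the supplementary material contains all proofs.

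## 2 Methods

### 2.1 General case

Condition on the covariates, and label the observations so that $y_1<\dots<y_n$. Let $\nu$ and $K$ be the prior mean and covariance of $(f(x_1),\dots,f(x_n))$. For a fixed labelling, $z\sim N(\nu,I+K)$, and the ranks of $y$ report the event $z_1<\dots<z_n$. The target is

$$\Pi=\text{the law of }(f,z)\text{ given }z_1<\dots<z_n. \tag{3}$$

Since $z_i=g(y_i)$, this is a joint posterior for $f$ and for $g$ at the observed responses. Monotonicity brackets $g$ between them.

Two properties make $\Pi$ the natural target. First, it is the true conditional law given the ranks, whatever $g$ may be. Its credible sets therefore have exact coverage, averaged over the prior on $f$, for every $g$ and $n$.

Second, $\Pi$ is what the construction of Kowal and Wu gives once it is corrected. Write $g=F_Z^{-1}\circ F_Y$, where $F_Z$ has a positive density $p_Z$. Given the covariates, the likelihood of $g$ is

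$$\omega\prod_i p_Y(y_i),\qquad \omega=\frac{p(z\mid x)}{\prod_i p_Z(z_i)}.$$

Their Theorem 1 is the version with the covariates integrated out. Run the Bayesian bootstrap with $n+1$ weights, the last for the mass above $y_n$; this replaces their boundary factor $n/(n+1)$. Then $F_Y(y_1),\dots,F_Y(y_n)$ are uniform order statistics, so $z$ has density $n!\prod_i p_Z(z_i)$ on the ordered vectors. Multiplying by $\omega$ gives (3), as in the formula of Hoeffding (1951). The choice of $F_Z$ cancels.

To sample $\Pi$, pass to increments. Let $N=n-1$, and define the $N\times n$ matrix $\Delta$ by $(\Delta z)_k=z_{k+1}-z_k$. Before conditioning,

$$d=\Delta z\sim N(b,V),\qquad b=\Delta\nu,\qquad V=\Delta(I+K)\Delta^\top .$$

The probability of the observed ranks is $\ell=\operatorname{pr}(d>0)$. For rates $\lambda\in(0,\infty)^N$, define

$$a=b+V\lambda,\qquad W(d)=\exp\{-\tfrac12(d-a)^\top V^{-1}(d-a)\},$$

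$$J(\lambda)=\tfrac12\lambda^\top V\lambda+b^\top\lambda-\sum_k\log\lambda_k,\qquad M(\lambda)=\frac{e^{J(\lambda)}}{(2\pi)^{N/2}(\det V)^{1/2}}.$$

> **Algorithm 1: Exact Monte Carlo sampler for $(f,z)\sim\Pi$.**
>
> 1. Simulate the increments of $g$:
>    - (a) Draw independent standard exponentials $e_1,\dots,e_N$, and set $d_k=e_k/\lambda_k$.
>    - (b) Accept $d$ with probability $W(d)$; otherwise return to (a).
> 2. Simulate $(f,z)$ given $d$:
>    - (a) Draw $(f',z')$ from the prior and (2), and set $c=\Delta^\top V^{-1}(d-\Delta z')$.
>    - (b) Return $f=f'+\sum_i c_i\mathcal K(\cdot,x_i)$ and $z=z'+(I+K)c$.

Step 1(a) is an unnormalized Bayesian bootstrap with weights $1/\lambda_k$, applied directly to $g$. Step 2 is standard Gaussian conditioning.

The function $J$ is strictly convex, and it diverges at the boundary and at infinity. Its unique minimizer $\hat\lambda$ is characterized by

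$$a_k=1/\hat\lambda_k,\qquad k=1,\dots,N. \tag{4}$$

At these rates, write $D=\operatorname{diag}(a)$.

**Theorem 1.** *For every $\lambda\in(0,\infty)^N$, Algorithm 1 returns an exact draw from $\Pi$. The number of proposals is geometric with mean $T(\lambda)=M(\lambda)/\ell$. The optimal value $T=T(\hat\lambda)$ satisfies*

$$T\le\min\Big[\exp\Big\{\tfrac12\sum_k (V^{-1})_{kk}\,a_k^2\Big\},\ \frac{\det(V+D^2)}{\det V}\Big]. \tag{5}$$

The bound (5) can be computed before any sampling. Error in the optimization affects only the cost: any $\lambda$ with $J(\lambda)\le J(\hat\lambda)+1$ gives exact draws with $T(\lambda)\le eT$.

The optimal rates have a statistical meaning. Put

$$r=\Delta^\top\hat\lambda,\qquad \hat\mu=\nu+Kr,\qquad m=\hat\mu+r. \tag{6}$$

Then $\Delta m=a$. The pair $(m,\hat\mu)$ solves the stationarity equations for minimizing $\frac12|z-\mu|^2-\sum_k\log(z_{k+1}-z_k)$ plus the negative log prior of $\mu$. Thus $m$ and $\hat\mu$ are penalized nonparametric maximum likelihood fits of $g$ and $f$ at the data, and $r$ is the residual vector.

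### 2.2 Linear regression and Gaussian processes

In Example 1, $V$ and the Hessian of $J$ are tridiagonal plus a matrix of rank at most $p$. For $p\le n$, a Newton step costs $O(np^2)$, and each proposal costs $O(np)$ once $V$ has been factored. In Example 2 the corresponding costs are $O(n^3)$ and $O(n^2)$, as in ordinary Gaussian process regression.

The optimization is done once for all draws. With $b=0$, equation (4) is the diagonal scaling problem of Khachiyan and Kalantari (1992). Their path-following method takes $O(\sqrt n)$ Newton steps, up to a logarithmic factor that depends on conditioning and accuracy.

### 2.3 Rank likelihoods and model averaging

Under the proposal, $M(\hat\lambda)W(d)$ has mean $\ell$. Since $0<W\le1$, its relative variance is at most $T-1$. This yields unbiased estimates of marginal rank likelihoods. Taking $K=0$ and $\nu=X\theta$ gives Pettitt's rank likelihood at $\theta$, at a cost of $O(n)$ per proposal.

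Finite mixtures of Gaussian priors, such as lists of submodels or grids of kernel parameters, can also be sampled exactly. Given prior weights $\pi_j$, begin each proposal by choosing component $j$ with probability proportional to $\pi_jM_j$. The expected number of proposals is $\sum_j\pi_jM_j/\sum_j\pi_j\ell_j$, which is the posterior mean of $T_j$.

## 3 Theory

Rejection samplers typically deteriorate exponentially with the dimension. The main result shows that Algorithm 1 does not. For $B\ge0$, let $C_B=\exp\{(B+5)^2/2\}$.

**Theorem 2.** *For every $n\ge2$, every dataset without ties and every Gaussian prior, if the fit (6) satisfies $\max_i\hat\mu_i-\min_i\hat\mu_i\le B$, then*

$$T\le C_B\sqrt{\log n}.$$

Equivalently, the posterior density of the increments is everywhere at most $C_B\sqrt{\log n}$ times that of a weighted Bayesian bootstrap. No assumption is made on how the data arose, and the dimension of $f$ does not appear.

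For the rank likelihood at a given $\theta$, the fit is $\hat\mu=X\theta$, so $B$ is known in advance. Hence $C_B\sqrt{\log n}/\eta^2$ proposals estimate that likelihood with relative standard error at most $\eta$, for every ranking.

The numerical constant is loose, but the form of the bound cannot be improved for this sampler.

**Proposition 1.** *Let $K=0$.*

1. *If $\nu=0$, then $T\ge c\sqrt{\log n}$ for an absolute constant $c>0$.*
2. *Let $B\ge6$, and let $n\ge2^{B^2/32}$ be even. If $\nu_i=-B/2$ for $i\le n/2$ and $\nu_i=B/2$ otherwise, then $T\ge 2^{B^2/64}/5$.*

The next two results verify the hypothesis of Theorem 2. The first permits arbitrary misspecification of (1)–(2).

**Corollary 1.** *Consider Example 1 with $p$ fixed and any sequence of prior covariances. Let the pairs $(x_i,y_i)$ be i.i.d., with $x_i$ bounded and $y_i$ continuously distributed. Suppose that, for two independent pairs,*

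$$\operatorname{pr}\{y<y',\ x^\top\theta>x'^\top\theta\}>0\quad\text{for every }\theta\ne0.$$

*Then $T=O(\sqrt{\log n})$ almost surely.*

The condition says only that no linear index orders the responses perfectly.

The second result covers growing and infinite dimension. Let $P=I-11^\top/n$, and define the hat matrix and largest leverage of the centered model by

$$L=PKP(I+PKP)^{-1},\qquad h_n=\max_iL_{ii}.$$

Let $\|\cdot\|_{\mathcal K}$ denote the reproducing kernel Hilbert space norm.

**Theorem 3.** *Let the design be fixed and the prior have mean zero. Let the data follow (1)–(2) with any $g$ and with $f=f_0$, where $f_0$ and $\mathcal K$ may depend on $n$. Suppose that*

- *(3.1) $\max_if_0(x_i)-\min_if_0(x_i)\le B_0$ for a constant $B_0$;*
- *(3.2) $\|f_0\|_{\mathcal K}^2=O(\sqrt n)$; and*
- *(3.3) $h_n=o\{(n\log n)^{-1/2}\}$.*

*Then $T\le C_{B_0+1}\sqrt{\log n}$ with probability tending to one.*

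In a linear model with leverages of order $p/n$, condition (3.3) allows $p=o(\sqrt{n/\log n})$. For a Matérn prior whose Hilbert space is the Sobolev space $H^s([0,1]^p)$, with a regular grid design, local polynomial approximation on cubes of side $n^{-1/(2s)}$ gives $h_n=O(n^{-1+p/(2s)})$. Then (3.3) holds for $s>p$.

Finally, all restrictions on dimension can be removed when $f$ is drawn from the prior. The tool is an inequality that bounds the cost by posterior moments instead of by the fit. Its first part applies to any nondegenerate normal law truncated to the positive orthant.

**Theorem 4.** *For every dataset without ties and every Gaussian prior,*

$$\log T\le\frac12\sum_k(V^{-1})_{kk}\,\mathbb E_\Pi d_k^2\le\frac12\,\mathbb E_\Pi\sum_k\frac{k(n-k)}{n}\,d_k^2 .$$

**Corollary 2.** *Let $f$ be drawn from the prior, and let the data follow (1)–(2) with any $g$. Fix $\eta>0$.*

1. *If $\max_if(x_i)-\min_if(x_i)=O_P(1)$, then $\operatorname{pr}\{T\le(\log n)^{1+\eta}\}\to1$.*
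2. *In Example 1, let $x_i\overset{iid}{\sim}N_p(0,\Sigma_x)$ independently of $\theta$, with $p=p_n$ arbitrary. If $\operatorname{pr}(\theta^\top\Sigma_x\theta\le s)\to1$ for a constant $s$, then $\operatorname{pr}\{T\le(\log n)^{1+s+\eta}\}\to1$.*

The first part covers every Gaussian process with bounded sample paths, under any design. The second covers unbounded covariates and $p\gg n$.

## 4 Discussion

For Gaussian transformed regression, independent posterior draws do not require a surrogate likelihood or a preliminary approximation to the posterior. A Bayesian bootstrap with the right weights already dominates the exact posterior, up to a factor of order $\sqrt{\log n}$ when the fit is bounded. The weights come from the nonparametric maximum likelihood fit.

The main limitation is signal strength. By Proposition 1, the cost can be exponential in the squared range of the regression function, so nearly noiseless data may still call for MCMC. The bound (5) lets a user certify a low cost beforehand. The analysis also assumes Gaussian errors and no ties, so it does not cover quantile regression or discrete responses. The guarantees are theoretical, and no simulations are reported.

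## Supplementary material

Three standard facts about log-concavity are used (see Lovász and Vempala, 2007, Section 5):

- Marginals of log-concave functions are log-concave.
- A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.
- A log-concave variable $X$ satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$ for an absolute constant $C$.

Differential entropy is written $\operatorname{Ent}$. Put $G=(\Delta\Delta^\top)^{-1}$. The matrix $\Delta\Delta^\top$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it, and

$$\det(\Delta\Delta^\top)=n,\qquad G_{kk}=k(n-k)/n,\qquad \Delta^\top G\Delta=P,\qquad V^{-1}\preceq G.$$

The elementary bound $\sum_{t=j}^{k-1}1/t\le\log_2(k/j)$ is used twice.

### A.1 Two lemmas

**Lemma 1.** *Let $Y$ be a linear image of a centered random vector with a log-concave density, and let $\Gamma$ be the covariance of $Y$. Then $\mathbb Ee^{-|Y|^2/2}\ge1/\det(I+\Gamma)$.*

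*Proof.* Rotate so that $\Gamma=\operatorname{diag}(\gamma_j)$. Write $Y=(Y',Y'')$, where $Y'$ holds the $q$ coordinates with $\gamma_j>2$. Let $\tilde Y$ be $Y'$ plus an independent standard normal vector, and let $\tilde p$ be its density. With $\phi_q$ the standard normal density on $\mathbb R^q$, define

$$\psi(w)=\mathbb E\{\phi_q(w-Y')e^{-|Y''|^2/2}\}=\tilde p(w)\,\mathbb E(e^{-|Y''|^2/2}\mid\tilde Y=w).$$

This function is positive and log-concave. Since $\tilde Y$ is centered, two applications of Jensen's inequality give

$$\log\psi(0)\ge\mathbb E\log\psi(\tilde Y)\ge-\operatorname{Ent}(\tilde Y)-\tfrac12\mathbb E|Y''|^2.$$

Now $\psi(0)=(2\pi)^{-q/2}\mathbb Ee^{-|Y|^2/2}$, and the Gaussian maximizes entropy for a given covariance. Hence

$$-\log\mathbb Ee^{-|Y|^2/2}\le\tfrac12\sum_{\gamma_j>2}\{1+\log(1+\gamma_j)\}+\tfrac12\sum_{\gamma_j\le2}\gamma_j\le\sum_j\log(1+\gamma_j).$$

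The last step uses $\log3>1$, and $\gamma\le2\log(1+\gamma)$ on $[0,2]$. ∎

**Lemma 2.** *Let $\lambda\in(0,\infty)^N$, $a_k=1/\lambda_k$ and $r=\Delta^\top\lambda$. Suppose $\mu\in\mathbb R^n$ has range at most $B$ and $\Delta(\mu+r)=a$. Then $\operatorname{diag}(a)=D_0+D_1$ for diagonal matrices with disjoint supports such that*

$$\operatorname{tr}(D_1GD_1)\le\log(2\log_2n),\qquad \det(I+D_0GD_0)\le C_B/e.$$

*Proof.* Let $\beta=B/2$, and shift $\mu$ so that $|\mu_i|\le\beta$. The vector $m=\mu+r$ is increasing, with increments $a_k$. With $\lambda_0=\lambda_n=0$ we have $r_i=\lambda_{i-1}-\lambda_i$. Thus $\lambda_k=\sum_{i>k}r_i=-\sum_{i\le k}r_i$, and

$$\lambda_k\ge(n-k)(m_{k+1}-\beta),\qquad \lambda_k\ge k(-m_k-\beta). \tag{7}$$

Also $m_1<\beta$ and $m_n>-\beta$, because $r_1<0<r_n$.

Let $l$ be the last index with $m_l\le-\beta-1$, or $l=1$ if there is none. Let $u$ be the first index with $m_u\ge\beta+1$, or $u=n$ if there is none. Then $l<u$. If $m_u\ge\beta+1$, then $m_{u-1}<\beta+1$, and $a_{u-1}\le1$ by (7). Arguing symmetrically at $l$, in all cases

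$$-\beta-2\le m_l<m_u\le\beta+2. \tag{8}$$

Let $D_0$ retain the $a_k$ with $l\le k<u$, and let $D_1$ retain the others.

*Step 1: the tails.* By (7),

$$(m_{k+1}-\beta)_+^2-(m_k-\beta)_+^2\le2(m_{k+1}-\beta)_+\,a_k\le\frac2{n-k}.$$

Summing gives $(m_n-\beta)_+^2\le2\log_2n$. If $u<n$, then $m_u\ge\beta+1$, and (7) gives

$$\sum_{k\ge u}(n-k)a_k^2\le\sum_{k\ge u}\frac{a_k}{m_{k+1}-\beta}\le\int_{\beta+1}^{m_n}\frac{dt}{t-\beta}\le\tfrac12\log(2\log_2n).$$

If $u=n$, the sum is empty. The same bound holds for $\sum_{k<l}ka_k^2$ by symmetry. Since $G_{kk}\le\min(k,n-k)$, the trace bound follows.

*Step 2: the center.* Let $\alpha_k$ be the leading principal minor of order $k-1$ of $\Delta\Delta^\top+D_0^2$, with $\alpha_0=0$ and $\alpha_1=1$. Then $\det(I+D_0GD_0)=\alpha_n/n$. For $s_k=\alpha_k-\alpha_{k-1}$, the recurrence for tridiagonal determinants reads

$$s_1=1,\qquad s_{k+1}=s_k+(D_0)_{kk}^2\,\alpha_k .$$

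In particular, $s_l=1$, $\alpha_l=l$, and $s_k=s_u$ for $k\ge u$.

For $l\le k<u$, put $t_k=a_k\alpha_k$ and $w_k=\max(t_k,s_{k+1})$, so that $s_{k+1}=s_k+a_kt_k$. If $m_l\le-\beta-1$, then $t_l=la_l\le1$ by (7). Otherwise $l=1$ and $t_l=a_l$. In either case $t_l\le e^{a_l}$, and so $w_l\le e^{2a_l}$.

For $l<k<u$, the identity $a_k\lambda_{k-1}=1+r_ka_k$ gives

$$t_k=(1+r_ka_k)t_{k-1}+a_ks_k\le\{1+(1+r_k^+)a_k\}\,w_{k-1}.$$

Consequently $w_k\le\exp\{(2+r_k^+)a_k\}\,w_{k-1}$. Since $r_k\le m_k+\beta$, the bounds (8) imply

$$\sum_{l\le k<u}a_k\le B+4,\qquad \sum_{l<k<u}r_k^+a_k\le\int_{-\beta}^{\beta+2}(t+\beta)\,dt=\tfrac12(B+2)^2.$$

Therefore $w_{u-1}\le\exp(B^2/2+4B+10)$.

Next,

$$|r|^2=r^\top m-r^\top\mu=N-r^\top\mu\le n+\beta\sqrt n\,|r|,$$

so $|r|\le(1+\beta)\sqrt n$. It follows that $\lambda_k\le\frac12\sum_i|r_i|\le(1+\beta)n/2$ for every $k$. Finally,

$$\frac{\alpha_n}n=\frac{\lambda_{u-1}t_{u-1}+(n-u+1)s_u}{n}\le\frac{3+\beta}{2}\,e^{B^2/2+4B+10}\le C_B/e.\qquad∎$$

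### A.2 Proof of Theorem 1

Substituting $d-b=(d-a)+V\lambda$ gives

$$\tfrac12(d-b)^\top V^{-1}(d-b)=-\log W(d)+\lambda^\top d-b^\top\lambda-\tfrac12\lambda^\top V\lambda.$$

On $\{d>0\}$, the $N(b,V)$ density therefore equals

$$M(\lambda)\,W(d)\prod_k\lambda_ke^{-\lambda_kd_k}. \tag{9}$$

As $0<W\le1$, Step 1 is a valid rejection sampler for the law of $d$ under $\Pi$. Its acceptance probability is $\mathbb EW=\ell/M(\lambda)$. The conditioning event in (3) depends only on $d$. The law of $(f,z)$ given $d$ is thus the usual Gaussian conditional law, which Step 2 samples.

At $\hat\lambda$, equation (4) gives $d-a=D\xi$, where the $\xi_k=e_k-1$ are independent with mean zero and variance one. Hence

$$1/T=\mathbb E\exp(-\tfrac12\xi^\top DV^{-1}D\xi). \tag{10}$$

Jensen's inequality gives the first bound in (5). Lemma 1 with $Y=V^{-1/2}D\xi$ gives the second. ∎

### A.3 Proof of Theorem 2

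By (4) and (6), Lemma 2 applies with $\mu=\hat\mu$. In (10), replace $V^{-1}$ by $G$, which can only decrease the expectation. Condition on the coordinates of $\xi$ in the support of $D_0$. The conditional mean of $\xi^\top DGD\xi$ is

$$\xi^\top D_0GD_0\xi+\operatorname{tr}(D_1GD_1).$$

Apply Jensen's inequality conditionally, and then Lemma 1 with $Y=G^{1/2}D_0\xi$. This gives

$$T\le\exp\{\tfrac12\operatorname{tr}(D_1GD_1)\}\det(I+D_0GD_0)\le\sqrt{2\log_2n}\;C_B/e\le C_B\sqrt{\log n}.\qquad∎$$

### A.4 Proof of Proposition 1

*Part 1.* Here $\ell=1/n!$ and $\det V=n$. Let $v$ be any increasing vector. Use $-\log\lambda_k\ge1+\log(\Delta v)_k-\lambda_k(\Delta v)_k$ and $\frac12|\Delta^\top\lambda|^2-\lambda^\top\Delta v\ge-\frac12|v|^2$ to obtain

$$J(\lambda)\ge N+\sum_k\log(\Delta v)_k-\tfrac12|v|^2.$$

Take $v_i=\Phi^{-1}\{(i-\frac12)/n\}$, and put $\chi=(\Phi^{-1})^2$. At $t=\Phi(z)$,

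$$0<\chi''(t)=2(1+z^2)/\phi(z)^2\le C/\min(t,1-t)^2.$$

Thus $(\Phi^{-1})'=\sqrt{2\pi}\,e^{\chi/2}$ is convex, and $(\Delta v)_k\ge n^{-1}\sqrt{2\pi}\,e^{\chi(k/n)/2}$. With Stirling's formula,

$$\log T\ge\log n+\frac12\Big\{\sum_{k=1}^N\chi\Big(\frac kn\Big)-\sum_{i=1}^n\chi\Big(\frac{i-1/2}n\Big)\Big\}-O(1).$$

By the bound on $\chi''$, each $\chi(k/n)$ differs from the average of its two neighbors in the second sum by at most $C'/\min(k,n-k)^2$. These errors are summable. The expression in braces is therefore

$$-\chi\{1/(2n)\}+O(1)=-2\log n+\log\log n+O(1).$$

Hence $\log T\ge\frac12\log\log n-O(1)$.

*Part 2.* Let $\beta=B/2$. Uniqueness of $\hat\lambda$ gives $\hat\lambda_k=\hat\lambda_{n-k}$, so $m_{n+1-i}=-m_i$. For $k<n/2$ we have $r_{k+1}-r_k=a_k$ and $\hat\lambda_k\ge(n/2-k)r_{k+1}$. As in Lemma 2,

$$(r_{k+1}^+)^2-(r_k^+)^2\le2/(n/2-k).$$

Let $j$ count the indices $i\le n/2$ with $r_i>\beta/2$. If $j\ge1$, summation from $r_1<0$ gives $\beta^2/4\le2\log_2\{n/(2j)\}$. In all cases, $2j\le n2^{-\beta^2/8}\le n/2$.

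The $2j+1$ increments $a_k$ with $|k-n/2|\le j$ sum to $-2m_{n/2-j}\ge\beta$. Put $c_k=\min(k,n-k)$, which is at least $n/4$ at these indices. By Cauchy–Schwarz, the log-concave variable $c^\top D\xi$ has variance

$$\sigma^2\ge\frac{(n/4)^2\beta^2}{2j+1}\ge\frac{n\beta^2\,2^{\beta^2/8}}{32},$$

where the last step uses $n\ge2^{\beta^2/8}$. Since $|\Delta^\top c|^2=n$, we also have $\xi^\top DGD\xi\ge(c^\top D\xi)^2/n$. The density of $c^\top D\xi$ is at most $1/\sigma$, so (10) with $V^{-1}=G$ gives

$$T\ge\frac{\sigma}{\sqrt{2\pi n}}\ge\frac{\beta\,2^{\beta^2/16}}{8\sqrt\pi}\ge\frac{2^{B^2/64}}5.\qquad∎$$

### A.5 Proof of Corollary 1

Here $\hat\mu=X\hat\theta$ with $\hat\theta=\Sigma_\theta X^\top r$. Since $b=0$, equation (4) gives $|r|^2\le\hat\lambda^\top V\hat\lambda=N$.

Split the observations, in their original order, into disjoint pairs. If $y_i<y_j$ in a pair, then $m_i<m_j$, so $r_j-r_i>(x_i-x_j)^\top\hat\theta$. Consequently

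$$\sum_{\text{pairs }(i,j)}1\{y_i<y_j\}\{(x_i-x_j)^\top\hat\theta\}_+^2\le2|r|^2\le2n.$$

As a function of $\theta$, each summand is homogeneous of degree two and uniformly Lipschitz on the unit sphere. Its expectation is continuous and positive there. By the uniform strong law, almost surely the left side is eventually at least $cn|\hat\theta|^2$ for a constant $c>0$. Thus $\hat\theta$ and $\hat\mu$ remain bounded, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 3

Replacing $K$ by $PKP$ leaves $V$ and the range of $\hat\mu$ unchanged, so assume $K=PKP$. Let $\mu^\circ$ be the centered vector of values $f_0(x_i)$. Then $\mu^\circ=Kc^\circ$ for some $c^\circ$ with $c^{\circ\top}Kc^\circ\le\|f_0\|_{\mathcal K}^2$.

*Step 1: the residual map.* Let $r(\mu)$ be the residual vector (6) for the point-mass prior at $\mu$. Its rates solve $\Delta\Delta^\top\lambda+\Delta\mu=(1/\lambda_k)_k$. By the implicit function theorem, $r(\mu)$ is smooth, with Jacobian $-H(\mu)$, where

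$$H(\mu)=\Delta^\top(\Delta\Delta^\top+D^2)^{-1}\Delta.$$

If $\mu$ has range at most $B_0+1$, Lemma 2 shows that the largest eigenvalue of $I+G^{1/2}D^2G^{1/2}$ is at most

$$\kappa=C_{B_0+1}+\log(2\log_2n).$$

For such $\mu$, therefore, $H(\mu)\succeq P/\kappa$.

*Step 2: residuals at the truth.* Let $r^\circ=r(\mu^\circ)$. Given the ranks, the true increments $d$ have the posterior law for the point-mass prior at $\mu^\circ$. For that problem $d-a=\Delta(\epsilon-r^\circ)$, so $-2\log W(d)=|P\epsilon-r^\circ|^2$. By (9), the posterior mean of $1/W$ equals the expected number of proposals. Jensen's inequality and Theorem 2 then give

$$\mathbb E|P\epsilon-r^\circ|^2\le2\log(C_{B_0}\sqrt{\log n}).$$

The form $\epsilon^\top L\epsilon$ does not depend on the labelling, so its mean is $\operatorname{tr}L\le nh_n$. It follows that

$$\Xi=(\epsilon^\top L\epsilon)^{1/2}+|P\epsilon-r^\circ|+\|f_0\|_{\mathcal K}$$

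satisfies $\Xi^2=O_P(\sqrt n)$. By (3.3), $\kappa h_n^{1/2}\Xi<1/2$ with probability tending to one. Work on this event.

*Step 3: continuation.* For $t\in[0,1]$, let $\mu_t$ be the fit (6) under covariance $K$ and prior mean $(1-t)(\mu^\circ-Kr^\circ)$. This path is continuous, with $\mu_0=\mu^\circ$ and $\mu_1=\hat\mu$. It satisfies

$$\mu_t=(1-t)(\mu^\circ-Kr^\circ)+Kr(\mu_t).$$

Suppose that $\delta=\mu_t-\mu^\circ$ has $\max_i|\delta_i|=1/2$ for some $t$. Every point of the segment from $\mu^\circ$ to $\mu_t$ then has range at most $B_0+1$. By Step 1, $r(\mu_t)-r^\circ=-\bar H\delta$ with $\bar H\succeq P/\kappa$. Therefore

$$\delta=Kc,\qquad c=tr^\circ-tc^\circ-\bar H\delta.$$

Put $\|\delta\|_*^2=c^\top Kc+|\delta|^2=c^\top(K+K^2)c$. By Cauchy–Schwarz, $|v^\top\delta|\le(v^\top Lv)^{1/2}\|\delta\|_*$ for every vector $v$. Since $\delta=P\delta$,

$$\|\delta\|_*^2/\kappa\le c^\top Kc+\delta^\top\bar H\delta=t\,r^{\circ\top}\delta-t\,c^{\circ\top}Kc\le\Xi\,\|\delta\|_*.$$

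Taking $v$ to be a coordinate vector now gives $|\delta_i|\le h_n^{1/2}\kappa\,\Xi<1/2$ for all $i$, a contradiction.

By continuity, $\max_i|\hat\mu_i-\mu_i^\circ|<1/2$. Theorem 2 applies with $B=B_0+1$. ∎

### A.7 Proof of Theorem 4

The argument is in the spirit of entropy bounds for mean-field approximation (Lacker, Mukherjee and Yeung, 2024), but it controls a supremum of density ratios. All expectations are under $\Pi$. Put

$$A=V^{-1},\qquad U(d)=\tfrac12(d-b)^\top A(d-b),\qquad Z=\int_{d>0}e^{-U}.$$

Then $\log T(\lambda)=J(\lambda)-\log Z$ and $\log Z=\operatorname{Ent}(d)-\mathbb EU$.

Let $\pi_k(\cdot\mid d_{-k})$ be the conditional density of $d_k$, and set $\rho_k=\pi_k(0\mid d_{-k})>0$. Integration by parts in $d_k$ gives

$$\mathbb E(\partial_kU\mid d_{-k})=\rho_k,\qquad\mathbb E(d_k\,\partial_kU)=1.$$

Choose the rates $\bar\lambda=\mathbb E\nabla U$. They are positive, because $\bar\lambda_k=\mathbb E\rho_k$. By convexity,

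$$\tfrac12\bar\lambda^\top V\bar\lambda+b^\top\bar\lambda\le\mathbb E(\tfrac12\nabla U^\top V\nabla U+b^\top\nabla U)=\mathbb E(d^\top\nabla U-U)=N-\mathbb EU.$$

Hence

$$\log T\le\log T(\bar\lambda)\le N-\sum_k\log\bar\lambda_k-\operatorname{Ent}(d). \tag{11}$$

Since $U$ is quadratic,

$$\log\rho_k-\log\pi_k(d_k\mid d_{-k})=d_k\,\partial_kU-\tfrac12A_{kk}d_k^2.$$

Taking expectations and using $\mathbb E\log\rho_k\le\log\bar\lambda_k$ gives

$$\operatorname{Ent}(d_k\mid d_{-k})\ge1-\log\bar\lambda_k-\tfrac12A_{kk}\,\mathbb Ed_k^2.$$

By the chain rule, $\operatorname{Ent}(d)\ge\sum_k\operatorname{Ent}(d_k\mid d_{-k})$. Substitution in (11) proves the first inequality. The second follows from $A\preceq G$. ∎

### A.8 Proof of Corollary 2

Let $Q=\sum_kG_{kk}d_k^2$, where the $d_k$ are the spacings of the ordered latent variables. The $\log\log n$ order found below is familiar from Gaussian empirical transport (Bobkov and Ledoux, 2019).

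*Step 1: independent latent variables.* Suppose that $z_i=\mu_i+\epsilon_i$ for constants with $|\mu_i|\le\beta$. The claim is that, uniformly in $\mu$,

$$\operatorname{pr}\{Q>(2+\eta)\log\log n\}\to0. \tag{12}$$

By symmetry, it suffices to bound the terms with $j=n-k\le n/2$ by $(1+\eta/2)\log\log n$.

Let $\zeta=\phi/(1-\Phi)$ be the normal hazard, which is increasing. Given the $k$ smallest values and their labels, the remaining $j$ variables are independent normals truncated to exceed $z_{(k)}$. Their minimum has hazard at least $j\zeta(z_{(k)}-\beta)$, and $z_{(k)}\ge\epsilon_{(k)}-\beta$. The integrated conditional hazards over successive spacings are independent standard exponentials $e_k$. Therefore

$$d_k\le e_k/\{j\,\zeta(\epsilon_{(k)}-2\beta)\}.$$

The variable $1-\Phi(\epsilon_{(n-j)})$ is the $(j+1)$th smallest of $n$ uniforms. Represent uniform order statistics as ratios of exponential sums, and apply the strong law. For any $\delta>0$ there is then a constant $C$ such that, for large $n$ and with probability at least $1-\delta$,

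$$1-\Phi(\epsilon_{(n-j)})\le u_j:=\min(Cj/n,\,3/4)\quad\text{for all }1\le j\le n/2.$$

On this event the terms in question sum to at most

$$\sum_{j\le n/2}\frac{e_{n-j}^2}{j\,\zeta_j^2},\qquad \zeta_j=\zeta\{\Phi^{-1}(1-u_j)-2\beta\}.$$

The $\zeta_j$ are bounded away from zero, and $\zeta_j^2\sim2\log(n/j)$ as $j/n\to0$. The sum thus has mean $\{1+o(1)\}\log\log n$ and bounded variance. Chebyshev's inequality proves (12).

*Step 2: the two models.* In part 1, condition on $f$ and the design, center the values of $f$, and use tightness of their range. In part 2, condition on $\theta$ alone, so that the $z_i$ are i.i.d. $N(0,1+\theta^\top\Sigma_x\theta)$, and rescale. With $s=0$ in part 1, both cases give

$$\operatorname{pr}(Q>t_n)\to0,\qquad t_n=(2+2s+\eta)\log\log n.$$

*Step 3: the posterior mean.* Given the covariates and ranks, the true spacings have law $\Pi$. Hence $\pi_n=\Pi(Q>t_n)$ tends to zero in probability.

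Each $d_k$ is log-concave under $\Pi$. The fourth-moment bound and Minkowski's inequality give $\mathbb E_\Pi Q^2\le C(\mathbb E_\Pi Q)^2$. By Cauchy–Schwarz,

$$\mathbb E_\Pi Q\le t_n+(C\pi_n)^{1/2}\,\mathbb E_\Pi Q.$$

Thus $\mathbb E_\Pi Q\le\{1+o_P(1)\}t_n$, and Theorem 4 completes the proof. ∎
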